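# A Short Proof of Convergence and Asymptotic Agreement under a Common Strongly Convex Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—Finitely many agents with a common prior and a common strongly convex cost on $R^d$ exchange their optimal tentative decisions over a strongly connected network. Tsitsiklis and Athans proved two main theorems for this model. With perfect memory and random communication times, all decisions converge to one limit. With imperfect memory and a deterministic schedule having bounded gaps and delays, the revisions and disagreements vanish. We prove both theorems from one inequality, by telescoping sums and Fatou's lemma, without martingale theory. The proofs also give almost sure convergence, and they dispense with the assumption that a recipient knows the serial number of a message.

## I. INTRODUCTION

Suppose that $N$ agents face the same decision problem but see different data. Each computes the decision that is best given what he knows. From time to time he reports it to others, who then revise their own. We ask whether the decisions settle down, and whether they end up equal.

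The question grew out of Aumann's theorem on common knowledge [3]. Geanakoplos and Polemarchakis [6] and Borkar and Varaiya [4] answered it for posterior probabilities and conditional expectations, which form martingales. Tsitsiklis and Athans [13] treated strongly convex costs, for which the decisions need not form martingales. Their main results are Theorem 1 (imperfect memory) and Theorem 4 (perfect memory) of [13]. An abstract treatment in terms of decision rules was given by Washburn and Teneketzis [14]. Gale and Kariv [5] and Rosenberg, Solan, and Vieille [11] obtained agreement in related network models, from the optimality of limit actions and the principle that an agent can imitate a neighbor.

In this paper we reprove the two theorems of [13] (Section III). The main simplification is for perfect memory. We give each agent a *lazy copy*, which adopts his current decision only when that decision is more than $\epsilon$ away from its own. Each move lowers the copy's expected cost by a definite amount, so the copy almost surely stops moving, and the decisions converge. Agreement then follows by comparing each agent with the last message he received. For imperfect memory the gain is smaller. The comparison of costs is that of [13], but one telescoping sum replaces the successive passages to the limit.

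Several ingredients are borrowed. The midpoint comparison and the passage around a cycle of agents are in [13], and imitation is central to [5], [11]. Telescoping the squared error along a chain of agents is used by Aaronson [1] and by Kearns, Roth, and Ryu [7]. The lazy copy adapts the greedy selection used to count the jumps of a martingale [9], [10]. Almost sure convergence of best $L_p$ predictors is due to Andô and Amemiya [2], with a short proof by Landers and Rogge [8]. Our contribution is to count jumps by means of the cost itself, and to obtain agreement directly from the resulting pathwise limits.

### Motivation

The difficulty with perfect memory is that messages are sent at random times. In [13], the conditional costs are shown to form a uniformly integrable supermartingale, decisions are shown to remain optimal at stopping times, and optional sampling is applied to the transmission and reception times. An extra hypothesis on the numbering of messages makes these stopping times.

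One can instead work with the limiting information, in the manner of [4], [11]. One must then apply martingale convergence to the conditional cost functions, pass from these functions to their minimizers, and show that the limit decision is optimal for the limit $\sigma$-field.

The proof below contains none of these steps. It uses only the continuity of convex functions, the elementary limit theorems of integration, and the completeness of $L_2$.

## II. MODEL FORMULATION

The model is that of [13], with decisions in $R^d$. The agents are $1,\dots,N$, time is $n=1,2,\dots$, and $(\Omega,\mathcal F,\mathcal P)$ is a probability space. A *decision* is an $R^d$-valued random variable. Decisions that are almost surely equal are identified.

*Assumption 1 (Cost):* The function $c:\Omega\times R^d\to[0,\infty)$ is jointly measurable, and $E[c(v)]<\infty$ for each $v\in R^d$. There is a measurable $A:\Omega\to(0,\infty)$ such that, for all $\omega,v_1,v_2$,

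$$2c\Big(\omega,\frac{v_1+v_2}{2}\Big)+2A(\omega)\|v_1-v_2\|^2\le c(\omega,v_1)+c(\omega,v_2).\tag{1}$$

A measurable midpoint convex function on a line is convex [12]. Hence each $c(\omega,\cdot)$ is convex and, being finite on $R^d$, continuous. We write

$$J(w)=E[c(w)],\qquad E[X;B]=E[X1_B],\qquad \mu(B)=E[A;B],\qquad \|w\|_\mu^2=E\big[A\|w\|^2\big].$$

Thus $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$, and $\mu$ has the same null sets as $\mathcal P$.

A decision is *optimal* for a $\sigma$-field $\mathcal G\subset\mathcal F$ if it minimizes $J$ among the $\mathcal G$-measurable decisions. The following lemma is proved in the Appendix.

*Lemma 1:* Under Assumption 1, every $\mathcal G$ has an optimal decision $u$. For every $\mathcal G$-measurable decision $w$ and every $B\in\mathcal G$,

$$E\big[c(u)+2A\|u-w\|^2;B\big]\le E[c(w);B].\tag{2}$$

In particular, $u$ is unique and $J(u)+2\|u\|_\mu^2\le J(0)<\infty$. Inequality (2) also shows that $u$ minimizes the conditional cost given $\mathcal G$, so it is the decision used in [13].

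The knowledge of agent $i$ at time $n$ is a $\sigma$-field $\mathcal F_n^i\subset\mathcal F$. His *tentative decision* $u_n^i$ is the optimal decision for $\mathcal F_n^i$. At each time he may send it to any of the other agents. Every message arrives after a finite delay. At that moment the recipient knows that it has arrived, what it says, and who sent it. Transmission times and delays may be random and may depend on the data.

We call $j\to i$ a *link* if, almost surely, $j$ sends infinitely many messages to $i$.

*Assumption 2 (Connectivity):* Some closed walk along links visits every agent.

We consider three models of memory.

*Assumption 3 (Last Decision Remembered):* For all $i$ and $n$, $u_n^i$ is $\mathcal F_{n+1}^i$-measurable.

*Assumption 4 (Taking Turns):* There are nonempty sets $I(n)$ of agents, who are said to *update* at time $n$, such that:

a) $u_n^j$ is $\mathcal F_{n+1}^i$-measurable whenever $j\in I(n)$ and $i\in I(n+1)$;

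b) $\mathcal F_{n+1}^i=\mathcal F_n^i$ whenever $i\notin I(n+1)$.

*Assumption 5 (Perfect Memory):* For all $i$ and $n$, $\mathcal F_n^i\subset\mathcal F_{n+1}^i$.

Assumptions 3 and 4 correspond to Assumptions 4 and 5 of [13], where the sets $I(n)$ are tacitly taken to be nonempty in the proof. Assumption 5 is part of Assumption 7 of [13].

## III. CONVERGENCE AND AGREEMENT RESULTS

We begin with imperfect memory. The proofs are in the Appendix.

*Theorem 1:* Let Assumptions 1 and 2 hold, together with Assumption 3 or 4. Suppose that the transmission and reception times are deterministic, that delays are bounded, and that the gaps between transmissions on each link are bounded. Then, for all $i,j$,

$$\sum_n\Big(\|u_{n+1}^i-u_n^i\|_\mu^2+\|u_n^i-u_n^j\|_\mu^2\Big)<\infty.$$

Consequently, $u_{n+1}^i-u_n^i$ and $u_n^i-u_n^j$ tend to zero almost surely and in $L_2(\mu)$.

This contains Theorem 1 of [13], which asserts convergence to zero in probability and in $L_2(\mu)$. As there, no claim is made that $u_n^i$ itself converges. With perfect memory it does, and the restrictions on the schedule can be removed.

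*Theorem 2:* Under Assumptions 1, 2, and 5, there is a decision $u^*$ such that $u_n^i\to u^*$ almost surely and in $L_2(\mu)$, for every $i$.

This contains Theorem 4 of [13], which asserts convergence in probability and in $L_2(\mu)$. That theorem also requires each recipient to know the serial number of each message (Assumption 8 of [13]). Here messages may overtake one another without the recipient noticing. Almost sure convergence, obtained for the squared error in Theorem 5 of [13], is seen to hold for every cost satisfying Assumption 1.

## IV. CONCLUSIONS

Both theorems rest on (2): an optimal decision improves on any available alternative by an amount proportional to their squared distance. Since the cost is nonnegative, only a finite total improvement is possible. With perfect memory, the alternatives to use are the agent's lazy copy and the last message he received. With imperfect memory, they are decisions relayed through the network. We have not revisited the results of [13] on finite decision sets, noisy channels, Gaussian problems, or the coordinator.

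## APPENDIX

*Proof of Lemma 1:* Let $g\le J(0)$ be the infimum of $J$ over the $\mathcal G$-measurable decisions, and let $\{w_k\}$ be a minimizing sequence. By (1),

$$2\|w_k-w_l\|_\mu^2\le J(w_k)+J(w_l)-2g\to0.$$

Hence a subsequence converges almost surely to a $\mathcal G$-measurable $u$. Fatou's lemma gives $J(u)\le g$, so $u$ is optimal.

The decision equal to $(u+w)/2$ on $B$ and to $u$ elsewhere is $\mathcal G$-measurable. Therefore $E[c(u);B]\le E[c((u+w)/2);B]$. Integrating (1) over $B$ now gives

$$2E[c(u);B]+2E\big[A\|u-w\|^2;B\big]\le E[c(u);B]+E[c(w);B].$$

Subtracting the finite number $E[c(u);B]$ yields (2). □

*Proof of Theorem 1:* Call a sequence $x_0,\dots,x_k$ of tentative decisions a *relay* if each $x_l$, $l\ge1$, is optimal for a $\sigma$-field for which $x_{l-1}$ is measurable. By (2), $2\|x_l-x_{l-1}\|_\mu^2\le J(x_{l-1})-J(x_l)$. So $J$ does not increase along a relay, and the triangle and Cauchy–Schwarz inequalities give

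$$2\|x_k-x_0\|_\mu^2\le k\,[J(x_0)-J(x_k)].\tag{3}$$

By Assumption 2 and the bounds on the schedule, there is an integer $L$ with the following property. Whenever $m\ge n+L$, one can travel from any agent at time $n$ to any agent at time $m$ by following at most $N-1$ messages and otherwise waiting with an agent. Call such a journey a *route*.

We choose a tentative decision $y_n$ at each time $n$ so that, for all large $n$, all $i$, and $m\in\{n+L,\,n+L+1\}$:

i) a relay of at most $L+N$ steps leads from $y_n$ to $u_m^i$;

ii) $J(u_m^i)\ge J(y_{n+2L+1})$.

Under Assumption 3, take $y_n=u_n^1$. Each message and each unit of waiting is a step of a relay. A route from agent 1 to agent $i$ gives i), and a route back gives ii).

Under Assumption 4, take $y_n=u_n^j$ with $j\in I(n)$. Waiting leaves the decision unchanged unless the agent updates. Moreover, any update at time $s$ is joined to any update at time $t>s$ by a relay of $t-s$ steps, obtained by picking one agent from each intervening set $I(\cdot)$.

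For i), follow a route from $j$ to $i$. If updates occur during its waits, go directly from $y_n$ to the last of them, in at most $L+1$ steps, and follow the route from there. For ii), note that an agent's expected cost never rises after his first update, and is constant if he never updates. So at late times $J$ does not increase along a route, and a route back gives ii).

In both cases, (3), i), and ii) give

$$2\|u_m^i-y_n\|_\mu^2\le(L+N)\,[J(y_n)-J(y_{n+2L+1})].$$

The right side telescopes in $n$, and $0\le J(y_n)\le J(0)$. Thus, for every $i$, both $u_{n+L}^i$ and $u_{n+L+1}^i$ lie at square summable distances from $y_n$. The triangle inequality gives the asserted finite sum. Since $A>0$, the corresponding series of squared Euclidean norms is finite almost surely, and its terms tend to zero. □

*Proof of Theorem 2:* We first prove convergence. Fix an agent and omit his superscript. Given $\epsilon>0$, define his lazy copy by $z_0=0$ and

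$$B_n=\{\|u_n-z_{n-1}\|>\epsilon\},\qquad z_n=\begin{cases}u_n&\text{on }B_n,\\ z_{n-1}&\text{elsewhere.}\end{cases}$$

By induction and Assumption 5, $z_{n-1}$, $B_n$, and $z_n$ are $\mathcal F_n$-measurable. Applying (2) with $w=z_{n-1}$ and $B=B_n$, we get

$$J(z_n)+2\epsilon^2\mu(B_n)\le J(z_{n-1}).$$

Hence $\sum_n\mu(B_n)\le J(0)/(2\epsilon^2)$, and almost surely only finitely many $B_n$ occur. Then $z_n$ is eventually constant, while $\|u_n-z_n\|\le\epsilon$ for all $n$. Taking $\epsilon=1,\frac12,\frac13,\dots$ shows that $u_n$ is almost surely Cauchy. Let $u$ be its limit. By Fatou's lemma, $J(u)\le J(0)<\infty$.

For $m\le n$, (2) also gives $2\|u_n-u_m\|_\mu^2\le J(u_m)-J(u_n)$. So $J(u_n)$ decreases to a limit, $u_n$ is Cauchy in $L_2(\mu)$, and $u_n\to u$ in $L_2(\mu)$ as well.

We now prove agreement. Let $u^i$ be the limit of agent $i$, and let $j\to i$ be a link. Let $w_n$ be the last message from $j$ that has reached $i$ by time $n$. (Set $w_n=0$ before the first arrival, and break ties lexicographically by value.) Then $w_n$ is $\mathcal F_n^i$-measurable. Almost surely, infinitely many messages arrive, and only finitely many were sent before any given time. Hence $w_n\to u^j$ almost surely.

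For $R>0$, (2) gives

$$E\big[c(u_n^i)+2A\|u_n^i-w_n\|^2;\ \|w_n\|<R\big]\le E\big[c(w_n);\ \|w_n\|<R\big].$$

By convexity, the integrand on the right is at most the sum of $c(v)$ over the vertices $v$ of the cube $[-R,R]^d$, and this sum is integrable. Let $n\to\infty$, using Fatou's lemma on the left and its dominated (reverse) form on the right. We obtain

$$E\big[c(u^i)+2A\|u^i-u^j\|^2;\ \|u^j\|<R\big]\le J(u^j).$$

Letting $R\to\infty$ gives

$$J(u^i)+2\|u^i-u^j\|_\mu^2\le J(u^j).\tag{4}$$

Add (4) over the links of the closed walk in Assumption 2. The costs are finite and cancel, so $u^i=u^j$ on every link of the walk. Since the walk visits every agent, all the limits coincide. □
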